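\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{cite}

\begin{document}

\title{Short proofs of the optimality conditions for a linear system with
piecewise constant noise multiplying the control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic control enters a linear system through a scalar random factor
that is constant on each of finitely many time intervals. The aim is to
maximize the probability that the final state lies in a given set. For this
problem I.P.~Smirnov proved a maximum principle, assuming that certain
auxiliary functions are differentiable at the optimum. We derive it under the
same assumptions from the additivity of the integral, without Lebesgue points
or convexity of the attainable set. We also reduce the proof of his
differentiability theorem, which assumes a spanning condition and summable
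weighted derivatives of the noise density, to one identity and one estimate in
$L_1$.
\end{abstract}

\section{Introduction}
\label{intro}

The subject of this note is the problem
\begin{gather}
\dot{x}=A(t)x+\xi(t)B(t)u(t)+f(t),\quad 0\le t\le 1,\qquad x(0)=x_0,
\label{sys}\\
\varphi(u)=\mathbf{P}\bigl(x_u(1)\in Q\bigr)\to\max_{u\in\mathfrak{U}},
\label{cost}
\end{gather}
in which the control $u$ is deterministic and the scalar noise $\xi(t)$ is
piecewise constant. Smirnov \cite{Smirnov} reduced it to a deterministic
problem. His main result \cite[Theorem 4]{Smirnov} is a maximum principle for
optimal controls at which the reduced functional is differentiable in each of
its vector arguments. His longest proof \cite[Lemma 2 and Theorem 2]{Smirnov}
gives sufficient conditions for this differentiability. We prove both results
under the original hypotheses, as Theorems 3 and 2 below.

The maximum principle is obtained in \cite{Smirnov} from a single needle
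variation, as is usual when the right endpoint is free (see \cite{DO} for a
discussion). For measurable controls this method rests on the Lebesgue
differentiation theorem. The other classical route for linear systems rests on
Lyapunov's theorem, which makes the attainable set convex \cite{LM}. We need
neither theorem. The first-order inequality for a variation on a small set can
be written with both sides additive in that set, and so it holds for all sets.
Variations on measurable sets and integral forms of the maximum principle are
standard; see, for instance, \cite{Bourdin,Ioffe}. The simplification lies in
the additivity step.

For differentiability we use, as \cite{Smirnov} does, a change of variables
that moves the parameter into the density. This is the push-out or
transformation method \cite{Rub,Marti}; related derivative formulas are given
in \cite{Ur}. In \cite{Smirnov} directional derivatives are computed first, in
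two cases, by differentiating under the integral sign. Their continuity is
then established by comparing integrals over moving domains. We instead write
the whole increment as the integral of one difference quotient and estimate
it directly.

Sections \ref{putt} and \ref{reduc} contain the setting and the reduction,
both taken from \cite{Smirnov}. Section \ref{exist} recalls the existence
theorem for completeness. The new proofs are in sections \ref{dif} and
\ref{nec}, which can be read independently of each other.

\section{Statement of the problem}
\label{putt}

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner
product and norm, and a prime for transposition. The data $A(t)$, $B(t)$,
$f(t)$ are nonrandom, of sizes $n\times n$, $n\times m$, $n\times1$. The
entries of $A$ and $f$ are summable on $[0,1]$, and those of $B$ are square
summable. The point $x_0\in\mathbb{R}^n$ and the Borel set
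$Q\subset\mathbb{R}^n$ are nonrandom as well.

Let $0=t_0<t_1<\dots<t_N=1$ and $I_k=[t_{k-1},t_k)$. The noise is given by
$\xi(t)=\xi_k$ for $t\in I_k$, where $\xi=(\xi_1,\dots,\xi_N)$ is an arbitrary
random vector.

The class $\mathfrak{U}$ consists of the functions $u\in L_2^m[0,1]$ with
values in a nonempty set $V\subset\mathbb{R}^m$. This set need not be convex,
closed or bounded. (Section \ref{nec} is unchanged if all measurable
$V$-valued $u$ with summable $Bu$ are admitted.) A control is \emph{optimal}
if it maximizes $\varphi$ on $\mathfrak{U}$.

\section{Auxiliary deterministic problem}
\label{reduc}

Let $\Phi(t)$ be the fundamental matrix of $\dot{x}=A(t)x$ with $\Phi(0)$ the
identity, and put $C(t)=\Phi(1)\Phi^{-1}(t)B(t)$. Variation of constants gives
\begin{equation}
x_u(1)=\hat{x}_0+\sum_{k=1}^N\xi_k z_u^{(k)},\qquad
z_u^{(k)}=\int_{I_k}C(t)u(t)\,dt,
\label{state}
\end{equation}
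where $\hat{x}_0=\Phi(1)\bigl(x_0+\int_0^1\Phi^{-1}(t)f(t)\,dt\bigr)$. With
$\hat{Q}=Q-\hat{x}_0$ we therefore have
\begin{equation}
\varphi(u)=g\bigl(z_u^{(1)},\dots,z_u^{(N)}\bigr),\qquad
g(z_1,\dots,z_N)=\mathbf{P}\Bigl(\sum_{i=1}^N\xi_iz_i\in\hat{Q}\Bigr).
\label{red}
\end{equation}
To a collection $Z=(z_1,\dots,z_N)$ of vectors of $\mathbb{R}^n$ we attach the
functions
\begin{equation*}
h_k(z)=g(z_1,\dots,z_{k-1},z,z_{k+1},\dots,z_N),\qquad z\in\mathbb{R}^n,\quad
k=1,\dots,N.
\end{equation*}

\section{Existence theorem}
\label{exist}

The following result is \cite[Theorem 1]{Smirnov}, where it is attributed to
A.Yu.~Zorin. We only condense the argument given there.

\medskip
\textbf{Theorem 1.} \textit{If $Q$ is closed and $\mathfrak{U}$ is weakly
compact in $L_2^m[0,1]$, then an optimal control exists.}

\medskip
\textbf{Proof.} Take a maximizing sequence $u_l$ that converges weakly to some
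$u^0\in\mathfrak{U}$. The entries of $C$ are square summable, so
(\ref{state}) gives $x_{u_l}(1)\to x_{u^0}(1)$ for every value of $\xi$. Since
$Q$ is closed, $\limsup 1_Q(x_{u_l}(1))\le 1_Q(x_{u^0}(1))$. Fatou's lemma
yields $\limsup\varphi(u_l)\le\varphi(u^0)$. \hfill$\square$

\section{Conditions of differentiability}
\label{dif}

In this section $\xi$ has a density $\rho$ on $\mathbb{R}^N$. Fix a collection
$Z$ and an index $k$, and set
\begin{equation*}
O=\Bigl\{r\in\mathbb{R}^N:\sum_{i=1}^Nr_iz_i\in\hat{Q}\Bigr\},\qquad
q(r)=r_k\rho(r).
\end{equation*}

For $c\in\mathbb{R}^N$ with $|c|\le1/2$, the linear map $T_cr=r+r_kc$ has
determinant $1+c_k\ge1/2$. Hence every $\psi\in L_1(\mathbb{R}^N)$ satisfies
\begin{equation}
\|\psi\circ T_c\|_1\le2\|\psi\|_1,\qquad
\lim_{c\to0}\|\psi\circ T_c-\psi\|_1=0.
\label{cont}
\end{equation}
The limit is clear for continuous $\psi$ with compact support. Such functions
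are dense in $L_1$, and the inequality extends the limit to all $\psi$.

We use the Newton--Leibniz formula in the following form
\cite[Theorem 7.21]{Rudin}: if $F$ is differentiable at every point of $[0,1]$
and $dF/ds$ is summable, then $F(1)-F(0)=\int_0^1(dF/ds)\,ds$.

\medskip
\textbf{Theorem 2.} \textit{Let $N\ge n$, and let $z_1,\dots,z_n$ be a basis of
$\mathbb{R}^n$ with dual basis $e^1,\dots,e^n$. Assume that, for
$j=1,\dots,n$, the derivative $\partial\rho/\partial r_j$ exists everywhere
and $D_j=\partial q/\partial r_j$ is summable on $\mathbb{R}^N$. Then $h_k$ is
differentiable at $z_k$, and}
\begin{equation}
\nabla h_k(z_k)=-\sum_{j=1}^n\Bigl(\int_OD_j(r)\,dr\Bigr)e^j.
\label{grad}
\end{equation}

\textbf{Proof.} Write a small increment as $\Delta=\sum_{j\le n}a_jz_j$, where
$a_j=\langle\Delta,e^j\rangle$. Put $a_j=0$ for $n<j\le N$, and let
$b=-a/(1+a_k)$. We may assume $|a|\le1/3$; then $|b|\le1/2$ and
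$T_a^{-1}=T_b$.

Since $\sum_i\xi_iz_i+\xi_k\Delta=\sum_i(T_a\xi)_iz_i$, we have
$h_k(z_k+\Delta)=\mathbf{P}(T_a\xi\in O)$. The density of $T_a\xi$ is
$(1+b_k)\rho(T_br)$, which equals $q(T_br)/r_k$ for $r_k\ne0$. Thus
\begin{equation}
h_k(z_k+\Delta)-h_k(z_k)=\int_O\frac{q(r+r_kb)-q(r)}{r_k}\,dr.
\label{key}
\end{equation}

Pass from $r$ to $r+r_kb$ one coordinate at a time. With
$c(j,s)=(b_1,\dots,b_{j-1},sb_j,0,\dots,0)$, the Newton--Leibniz formula gives
\begin{equation*}
\frac{q(r+r_kb)-q(r)}{r_k}=\sum_{j=1}^nb_j\int_0^1D_j\bigl(T_{c(j,s)}r\bigr)\,ds
\end{equation*}
for almost all $r$. The formula applies because, by the inequality in
(\ref{cont}), the integrand is summable in $(s,r)$, and hence in $s$ for
almost all $r$. Substituting in (\ref{key}) and using Fubini's theorem and the
limit in (\ref{cont}), we obtain
\begin{multline*}
\Bigl|h_k(z_k+\Delta)-h_k(z_k)-\sum_{j=1}^nb_j\int_OD_j\,dr\Bigr|\\
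\le\sum_{j=1}^n|b_j|\sup_{|c|\le|b|}\|D_j\circ T_c-D_j\|_1=o(|b|).
\end{multline*}
Finally, $b_j=-\langle\Delta,e^j\rangle+O(|\Delta|^2)$ for $j\le n$, which
gives (\ref{grad}). \hfill$\square$

\medskip
Substituting $e^j=\sum_i\langle e^j,e^i\rangle z_i$ puts (\ref{grad}) in the
form stated in \cite[Theorem 2]{Smirnov}. The basis served only to represent
an arbitrary $\Delta$. Applied to $\Delta=a_jz_j$ for a single $j\le N$ for
which the assumptions on $\rho$ hold, the same computation shows that the
derivative of $h_k$ at $z_k$ along $z_j$ is $-\int_OD_j\,dr$. This is
\cite[Lemma 2]{Smirnov}.

The summability assumption cannot be replaced by smoothness of $\rho$, even
when $\hat{Q}$ is a ball.

\medskip
\textbf{Example.} Let $n=1$, $N=2$, $\hat{Q}=[-1,1]$, $Z=(1,0)$, and let
$\rho$ be proportional to $\exp(-r_1^2-(r_1-1)^2r_2^4)$. The density of
$\xi_1$ is proportional to $e^{-r_1^2}|r_1-1|^{-1/2}$. Hence, for some
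$\kappa>0$ and all small $\varepsilon>0$,
\begin{equation*}
h_1(1)-h_1(1+\varepsilon)\ge
\mathbf{P}\bigl((1+\varepsilon)^{-1}<\xi_1\le1\bigr)\ge\kappa\sqrt{\varepsilon},
\end{equation*}
and $h_1$ is not differentiable at $z_1=1$. So the assertion on smooth
densities and balls in \cite[Theorem 3]{Smirnov}, whose proof is omitted
there, needs a further assumption, for instance on the behaviour of $\rho$ at
infinity. The maximum principle does not depend on that assertion.

\section{Conditions of optimality}
\label{nec}

The law of $\xi$ is again arbitrary. Given $u^0\in\mathfrak{U}$, put
$z_k=z_{u^0}^{(k)}$ and form the functions $h_k$ for $Z=(z_1,\dots,z_N)$. As in
\cite{Smirnov}, the problem is called \emph{regular for $u^0$} if each $h_k$ is
differentiable at $z_k$.

\medskip
\textbf{Theorem 3.} \textit{Let $u^0$ be an optimal control for which the
problem (\ref{sys})--(\ref{cost}) is regular. Put $\theta(t)=\theta_k(t)$ for
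$t\in I_k$, where}
\begin{equation*}
\dot{\theta}_k=-A'(t)\theta_k,\qquad\theta_k(1)=\nabla h_k(z_k),\qquad
k=1,\dots,N.
\end{equation*}
\textit{Then, for almost every $t\in[0,1]$,}
\begin{equation}
\langle\theta(t),B(t)u^0(t)\rangle=\max_{v\in V}\langle\theta(t),B(t)v\rangle.
\label{mp}
\end{equation}

\textbf{Proof.} Fix $k$ and $v\in V$. Put $p=\nabla h_k(z_k)$ and
$w(t)=C(t)(v-u^0(t))$; the function $w$ is summable. Since
$\theta_k(t)=(\Phi(1)\Phi^{-1}(t))'p$, on $I_k$ we have
$\langle p,w\rangle=\langle\theta,B(v-u^0)\rangle$.

Replacing $u^0$ by $v$ on a measurable set $E\subset I_k$ gives an admissible
control. It adds $\int_Ew\,dt$ to $z_k$ and leaves the other $z_i$ unchanged,
so by optimality $h_k(z_k+\int_Ew\,dt)\le h_k(z_k)$. Given $\delta>0$, choose
$\gamma>0$ such that
$h_k(z_k+\Delta)-h_k(z_k)\ge\langle p,\Delta\rangle-\delta|\Delta|$ for
$|\Delta|\le\gamma$. Then
\begin{equation}
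\int_E\langle p,w\rangle\,dt\le\delta\int_E|w|\,dt
\label{add}
\end{equation}
whenever $\int_E|w|\,dt\le\gamma$.

Both sides of (\ref{add}) are additive in $E$, and $I_k$ can be cut into
finitely many intervals on each of which the integral of $|w|$ is at most
$\gamma$. So (\ref{add}) holds for \emph{every} measurable $E\subset I_k$.
Take $E=\{t\in I_k:\langle p,w(t)\rangle>0\}$ and let $\delta\to0$. This shows
that $E$ is a null set, that is,
$\langle\theta,Bv\rangle\le\langle\theta,Bu^0\rangle$ almost everywhere on
$I_k$.

Outside one null set, this inequality holds for all $k$ and all $v$ in a
countable dense subset of $V$. By continuity in $v$ it then holds for all
$v\in V$. Since $u^0(t)\in V$, this is (\ref{mp}). \hfill$\square$

\medskip
Suppose that the vectors $z_{u^0}^{(1)},\dots,z_{u^0}^{(N)}$ span
$\mathbb{R}^n$ and that $\xi$ has a density satisfying the assumptions of
Theorem 2 for all $j,k\le N$, as every nondegenerate Gaussian density does.
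After renumbering, Theorem 2 shows that the problem is regular for $u^0$,
whatever the Borel set $Q$, and (\ref{grad}) gives the terminal values
$\theta_k(1)$.

\end{document}
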